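# Information Sampling and the Limits of Environmental Influence: Which Evaluations Can Delta-Rule Learners Be Led to Hold?

Claude

*Autonomous unpublished manuscript*

## Abstract

The social environment can bias evaluations by shaping which alternatives people try. Which patterns of evaluations can this mechanism explain? We answer this question for learners who start from independent, unbiased estimates, sample one of $K\ge2$ alternatives in each period, and update with weights fixed in advance. Under every sampling rule, their errors satisfy a matching condition on the $K$-dimensional cube. Conversely, every distribution that satisfies this condition can be approximated arbitrarily well, provided that sampling may depend freely on the past and that the payoff variance, horizon, and weights may be chosen. With bounded, individually drawn payoffs, the condition also holds approximately, with high probability, in a single large society, however its members influence one another's sampling. The characterization determines exactly which true qualities are compatible with a set of opinions. Generically, $K+1$ groups identify the qualities without any data on sampling. With two alternatives, two polarized groups suffice if neither group overrates an alternative on average.

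*Keywords:* Information sampling; Learning; Hot stove effect; Social influence; Polarization; Identification

## 1. Introduction

How much of what people believe can be explained by what they were led to try? According to the sampling approach to judgment, biased evaluations need not reflect biased reasoning (Fiedler, 2000). People abandon alternatives that disappoint them, so unfavorable errors last longer than favorable ones. This is the hot stove effect (Denrell, 2005; Denrell & March, 2001). Related mechanisms produce social influence, illusory correlations, and collective illusions (Denrell & Le Mens, 2007, 2011, 2017).

Le Mens, Denrell, Kovács, and Karaman (2019) showed how flexible such explanations are. In their model, popularity can raise or lower evaluations, depending on the form of the sampling rule. It can also polarize two groups that process information in the same way. This flexibility creates a difficulty, because a researcher who surveys attitudes rarely knows the sampling rule. Is there any pattern of attitudes that sampling could *not* have produced? Can its effects be separated from those of true quality, or from a direct effect of popularity on attitudes (Cialdini & Goldstein, 2004)?

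Earlier theorems start from assumptions about the sampling rule and derive a bias. General results of this kind give the sign of the bias under monotonicity conditions (Denrell, 2024; Nie, Tian, Taylor, & Zou, 2018; Shin, Ramdas, & Rinaldo, 2019). To our knowledge, no earlier result describes the whole set of joint distributions of evaluations that sampling can generate.

In this paper, we determine this set, up to closure, for the updating rule of Le Mens et al. (2019). If the sampling rule, payoff variance, horizon, and learning weights are unrestricted, any $K-1$ of the $K$ evaluations can be distributed in any way. The $K$ evaluations together must satisfy a finite list of inequalities, and these are the only restrictions. The inequalities involve the true qualities and no other parameter. They can therefore be used both to test a sampling explanation and to recover qualities from biased opinions.

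Our question parallels the question of which belief distributions a Bayesian can be led to hold (Arieli, Babichenko, Sandomirskiy, & Tamuz, 2021; Kamenica & Gentzkow, 2011). Here, however, the qualities are fixed, and the environment selects only the alternative to be tried. We also borrow two mathematical ideas. From Aumann and Hart (1986), we take the use of products and separately convex functions to study processes that move one coordinate at a time. From Skorokhod (1965), we take the construction of a distribution from two-point distributions by stopping a Brownian motion.

## 2. Model

An individual learns about $K\ge2$ alternatives during a fixed number of periods, $T$. We use the updating rule of Le Mens et al. (2019) and remove their restrictions on sampling.

*Payoffs of the alternatives.* The payoff of Alternative $k$ in period $t$ is $Q_{k,t}=\mu_k+\sigma Z_{k,t}$. We call $\mu_k$ its quality. The $Z_{k,t}$ are independent, and their distribution depends only on $k$. They have mean zero, variance one, and finite moments of order $2K$.

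*Quality estimates.* The initial estimates $\hat Q_{k,1}$ are independent of one another and of the payoffs. They have means $\mu_k$ and finite moments of order $2K$.¹ If Alternative $k$ is sampled in period $t$, then

$$\hat Q_{k,t+1}=(1-b_t)\hat Q_{k,t}+b_tQ_{k,t}.\tag{1}$$

The other estimates do not change. The weights $b_t\in(0,1)$ are fixed in advance.

*Sampling rule.* Exactly one alternative is sampled in each period. The selection can depend in any way on the past and on outside random events, but not on current or future payoffs. This covers choice based on evaluations, popularity, identity signaling, or personalized recommendations.

We write $\hat Q$ for the vector of final estimates and $X=\hat Q-\mu$ for the vector of errors.

### 2.1. Theoretical predictions

An *error pattern* $s\in\{+,-\}^K$ specifies which alternatives are overestimated and which are underestimated. For a distribution of errors, define the *mass* of pattern $s$ as

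$$W_s=E\Big[\,|X_1X_2\cdots X_K|\;\mathbf 1\{X\text{ has pattern }s\}\Big].$$

Two patterns are *neighbors* if they differ for exactly one alternative. For a set of patterns $A$, let $W(A)=\sum_{s\in A}W_s$, and let $N(A)$ be the set of patterns that have a neighbor in $A$. We call a distribution with finite moments of order $K$ *balanced* if

$$W(A)\le W(N(A))\quad\text{for every set of patterns }A.\tag{2}$$

This is a weighted form of Hall's (1935) marriage condition. It says that all of the mass can be paired off between neighboring patterns.

We compare distributions using the Wasserstein distance $d_K$, the smallest value of $(E\|X-Y\|^K)^{1/K}$ over all couplings. Convergence in $d_K$ is equivalent to convergence in distribution together with convergence of $E\|X\|^K$ (Villani, 2009, Theorem 6.9). In particular, it implies convergence of the means, covariances, and masses.

**Theorem 1** *The closure in $d_K$ of the set of error distributions generated by the model is exactly the set of balanced distributions. More precisely:*

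*(i) For every sampling rule and all parameter values, the distribution of $X$ is balanced.*

*(ii) Fix the qualities and the distributions of the $Z_{k,t}$. Let $h_1,\dots,h_G$ be balanced, and let $\eta>0$. There are a variance $\sigma^2$, a horizon $T$, non-increasing weights $b_t$, and $G$ sampling rules with the following property. If the initial estimates are correct, the distribution of $X$ under rule $g$ is within distance $\eta$ of $h_g$, for every $g$.*

**Proof** See the Supporting Information.

The intuition for part (i) is as follows. An observation shrinks one error by the factor $1-b_t$ and adds noise. The *product* of the errors thus shrinks by the same factor whichever alternative is selected. Noise creates mass only by carrying one error across zero, and on average it creates equal amounts on the two sides.

Part (ii) says that the environment can control everything else. It first lets chance produce large errors about $K-1$ alternatives. It then uses the remaining alternative to divide the learners between two neighboring patterns. Finally, it allocates the remaining periods so that each error shrinks to the desired size. The $G$ groups differ only in what they sample.

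Taking $A$ in Eq. 2 to be the patterns with an even number of minus signs, and then those with an odd number, gives

$$E\Big[\prod_{k=1}^K(\hat Q_k-\mu_k)\Big]=0.\tag{3}$$

When $K=2$, each even pattern is a neighbor of each odd pattern. Balance is then equivalent to Eq. 3, which becomes

$$\operatorname{Cov}(\hat Q_1,\hat Q_2)=-\big(E[\hat Q_1]-\mu_1\big)\big(E[\hat Q_2]-\mu_2\big).\tag{4}$$

Sampling can therefore bias both evaluations only by making them correlated.

To illustrate Theorem 1, suppose that 90% of learners have errors $(1,1)$ and 10% have errors $(9,-1)$. This distribution is balanced, so sampling can lead most people to overrate both alternatives. Likewise, any distribution with $X_K=0$ is balanced, so the other $K-1$ errors are unrestricted. By contrast, suppose that half of the learners have errors $(1,1,1)$ and half have errors $(-1,-1,-1)$, as a halo effect might imply. Every evaluation is unbiased, and Eq. 3 holds. But the two patterns are not neighbors, and no sampling rule comes close to this distribution.

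Mixtures of balanced distributions are balanced. Part (i) thus also applies to populations whose members have different weights, horizons, and sampling rules.

### 2.2. Interacting learners

When people imitate one another, a whole society can drift in one direction. A restriction on expected values might then say little about the one society that is observed. The next theorem shows that balance survives such dependence.

Consider $n$ individuals, each with her own fixed weights and horizon. The choice of who samples next, and of what she samples, can depend on everything that has happened to everyone. Initial estimates are unbiased and mutually independent. Each experience is a fresh draw: Given all earlier events, a payoff from Alternative $k$ has mean $\mu_k$.

**Theorem 2** *Suppose also that payoffs and initial estimates lie in $[0,1]$. Let $\hat W$ denote the masses computed from the realized errors of the $n$ individuals. For every set of patterns $A$ and every $r>0$,*

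$$P\big(\hat W(A)-\hat W(N(A))\ge r\big)\le e^{-2nr^2}.$$

*In particular, the average of $\prod_k(\hat Q_k-\mu_k)$ across individuals is within $r$ of zero with probability at least $1-2e^{-2nr^2}$.*

**Proof** See the Supporting Information.

The bound does not depend on the social network, the strength of conformity, or the duration of learning. It limits the form that collective illusions (Denrell & Le Mens, 2017) can take in this model. A society can unanimously underrate a neglected alternative. But the probability that everyone displays a given error pattern, with all $K$ errors of size at least $a$, is at most $\exp(-2na^{2K})$.

### 2.3. Weights that depend on experience

People may skip periods, or give less weight to observations of familiar alternatives. Suppose now that $b_t\in[0,1)$ can depend on the past and on the alternative selected, but not on its current payoff. A skipped period has $b_t=0$. Define *retention* as $\Pi=\prod_t(1-b_t)$. We say that retention varies by a factor of at most $\Gamma$ if $p\le\Pi\le\Gamma p$ for some constant $p>0$.

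**Theorem 3** *Fix $\Gamma\ge1$, and consider all models in which retention varies by a factor of at most $\Gamma$. The closure in $d_K$ of their error distributions consists exactly of the distributions with finite moments of order $K$ that satisfy*

$$W(A)\le\Gamma\,W(N(A))\quad\text{for every set of patterns }A.\tag{5}$$

*In each such model, the errors are balanced if learners are weighted in proportion to $1/\Pi$.*

**Proof** See the Supporting Information.

For example, consider a learner who tries each alternative once and then keeps running averages. If she samples Alternative $k$ another $n_k$ times, then $1/\Pi=\prod_k(1+n_k)$. With two alternatives that each receive at least a quarter of the $T$ trials, $\Gamma=4/3$ suffices.

At the other extreme, every distribution whose masses are all positive satisfies Eq. 5 for some $\Gamma$, and such distributions are dense. A theory that restricts neither the sampling rule nor the variation in retention can thus approximate any distribution of opinions.

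## 3. Application to the recovery of quality from evaluations

Suppose that a researcher observes the distribution of $\hat Q$ in each of $G$ groups. Group membership was fixed before learning began, and the weights are fixed in advance, as in Eq. 1. She observes no choices and no payoffs. We call a vector $m$ *compatible* with her data if models with qualities $m$ approximate the $G$ distributions arbitrarily well. Theorem 1 immediately gives the following.

**Corollary 1** *A vector $m$ is compatible with the data if and only if $\hat Q-m$ is balanced in every group. This is so whether or not the groups are required to share the same payoff distributions and weights.*

Every compatible vector solves the $G$ equations

$$F_g(m)=E_g\Big[\prod_k(\hat Q_k-m_k)\Big]=0,$$

where $E_g$ is the average in group $g$. Given $\mu$, the polynomial $F_g$ is determined by the moments $M_{g,J}=E_g[\prod_{k\in J}X_k]$, where $J$ ranges over the $2^K-2$ non-empty proper subsets of the alternatives. Balanced distributions can give these moments any values (Lemma 3). We say that a property holds *generically* if it holds whenever the moments of the $G$ groups lie outside a set of Lebesgue measure zero.²

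The same equations can separate two explanations for the appeal of popular alternatives. Let $\pi^g$ be the vector of popularities in group $g$. Suppose that popularity, besides affecting sampling in an unknown way, has a direct effect $\gamma$ on how alternatives are perceived. That is, group $g$ follows the model with $\mu$ replaced by $\mu+\gamma\pi^g$, and its errors are measured from this vector.

**Proposition 1**

*(i) Without a direct effect, if $G\ge K+1$, then generically $\mu$ is the only compatible vector.*

*(ii) This conclusion fails if $G=K$.*

*(iii) With an unknown direct effect, suppose that $G\ge K+2$ and that the vectors $\pi^g$ are known and distinct. Then generically $(\mu,\gamma)$ is the only solution $(m,c)$ of the equations $F_g(m+c\pi^g)=0$.*

**Proof** See the Supporting Information.

Once $\mu$ and $\gamma$ are known, the mean evaluation in each group can be divided into three parts: true quality, the direct effect of popularity, and the remainder due to sampling. Unlike the method of Prelec, Seung, and McCoy (2017) for correcting a mistaken crowd, this approach does not ask people to predict the answers of others. It relies instead on the learning model.

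## 4. Implications for attitude polarization

Le Mens et al. (2019) showed that identity signaling can lead each of two groups to underrate the alternative favored by the other. Equation 3 limits this explanation. Sampling alone cannot produce two camps in which everyone overrates her own camp's alternative and underrates the other, because the product of errors would always be negative.

The polarization that sampling does produce is informative. Let $K=2$. Write $\bar q_k^A$ and $\bar q_k^B$ for the mean evaluations in Groups A and B, and $C_A$ and $C_B$ for the within-group covariances. We call the groups *polarized* if

$$\Delta_1=\bar q_1^A-\bar q_1^B>0\quad\text{and}\quad\Delta_2=\bar q_2^B-\bar q_2^A>0.$$

Define

$$\alpha=\frac{\max(-C_A,0)}{\Delta_1\Delta_2},\qquad \beta=\frac{\max(-C_B,0)}{\Delta_1\Delta_2},\qquad \Lambda=\sqrt{1+2(\alpha+\beta)+(\alpha-\beta)^2}.$$

**Proposition 2** *Suppose that weights are fixed in advance and that there is no direct effect.*

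*(i) If the groups are polarized and no mean evaluation exceeds the corresponding quality, then*

$$\mu_1=\bar q_1^A+\frac{\Delta_1}{2}(\Lambda-1+\alpha-\beta),\qquad \mu_2=\bar q_2^B+\frac{\Delta_2}{2}(\Lambda-1-\alpha+\beta).\tag{6}$$

*(ii) In the setting of Theorem 2, consider two groups of $n$ individuals each, and compute all quantities from their realized distributions of evaluations. For every $r>0$, outside an event of probability at most $4e^{-2nr^2}$, the following holds. If the realized means satisfy the conditions in (i), then Eq. 6 gives $\mu_1$ to within $2r/\Delta_2$ and $\mu_2$ to within $2r/\Delta_1$.*

**Proof** See the Supporting Information.

The condition that means do not exceed qualities is the usual prediction of the hot stove effect. Under this condition, more disagreement between the groups gives a tighter guarantee.

To illustrate, consider the long-run logit model with the parameters of Fig. 3 in Le Mens et al. (2019). The qualities are $2$ and $2.5$. Suppose that the inferior alternative is popular in both groups, and more so in Group A. Table 1 gives the means, from their Lemma 1, and the covariances, from Eq. 4.

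**Table 1.** Evaluations in two groups that both favor the inferior alternative

| Group | Choice share of Alternative 1 | $\bar q_1$ | $\bar q_2$ | Covariance |
|---|---|---|---|---|
| A | .90 | 1.867 | 1.300 | −0.160 |
| B | .75 | 1.667 | 1.500 | −0.333 |

Every weighted average of the group means ranks the alternatives incorrectly. The last three columns give $\Delta_1=\Delta_2=0.2$, $\alpha=4$, $\beta=25/3$, and $\Lambda=20/3$. Equation 6 returns $\mu_1=2$ and $\mu_2=2.5$.

## 5. Discussion and conclusion

We have characterized the evaluations that an environment can induce in delta-rule learners by controlling what they sample. The environment has great freedom, but it cannot unbalance their errors. This restriction cannot be seen in the evaluations of any one alternative. It appears when the same people evaluate all of the alternatives among which they have been choosing.

The two directions of Theorem 1 have different scope. Balance is necessary for every sampling rule, including the Luce rules used in earlier work. The converse uses long horizons, noisy payoffs, declining weights, and rules that need not favor highly rated alternatives. Narrower models, such as those with a constant weight and a preference for positive experiences, can imply further restrictions. We have not characterized those.

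Our results also assume that people share the same true qualities and that the weight of an observation does not depend on its value. Theorem 2 further excludes people learning from the same payoff realization. A violation of balance could reflect a failure of these assumptions as well as motivated cognition. When the assumptions hold, however, no change in the sampling rule can account for it.

## Notes

1. With biased or dependent initial estimates, the proof of Theorem 1(i) gives Eq. 2 with the extra term $\prod_t(1-b_t)\,E\prod_k|\hat Q_{k,1}-\mu_k|$ on the right. This term vanishes in the long run if $\sum_t b_t=\infty$.
2. A particular parametric model can lie in the exceptional set. Proposition 2 does not rely on genericity.

## References

Arieli, I., Babichenko, Y., Sandomirskiy, F., & Tamuz, O. (2021). Feasible joint posterior beliefs. *Journal of Political Economy*, *129*, 2546–2594.

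Aumann, R. J., & Hart, S. (1986). Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, *54*, 159–180.

Billingsley, P. (1999). *Convergence of probability measures* (2nd ed.). New York: Wiley.

Cialdini, R. B., & Goldstein, N. J. (2004). Social influence: Compliance and conformity. *Annual Review of Psychology*, *55*, 591–621.

Denrell, J. (2005). Why most people disapprove of me: Experience sampling in impression formation. *Psychological Review*, *112*, 951–978.

Denrell, J. (2024). Adaptive sampling policies imply biased beliefs: A generalization of the hot stove effect. arXiv:2404.02591.

Denrell, J., & Le Mens, G. (2007). Interdependent sampling and social influence. *Psychological Review*, *114*, 398–422.

Denrell, J., & Le Mens, G. (2011). Seeking positive experiences can produce illusory correlations. *Cognition*, *119*, 313–324.

Denrell, J., & Le Mens, G. (2017). Information sampling, belief synchronization, and collective illusions. *Management Science*, *63*, 528–547.

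Denrell, J., & March, J. G. (2001). Adaptation as information restriction: The hot stove effect. *Organization Science*, *12*, 523–538.

Fiedler, K. (2000). Beware of samples! A cognitive-ecological sampling approach to judgment biases. *Psychological Review*, *107*, 659–676.

Hall, P. (1935). On representatives of subsets. *Journal of the London Mathematical Society*, *10*, 26–30.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Kamenica, E., & Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review*, *101*, 2590–2615.

Le Mens, G., Denrell, J., Kovács, B., & Karaman, H. (2019). Information sampling, judgment, and the environment: Application to the effect of popularity on evaluations. *Topics in Cognitive Science*, *11*, 358–373.

Nie, X., Tian, X., Taylor, J., & Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. *Proceedings of AISTATS*. arXiv:1708.01977.

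Prelec, D., Seung, H. S., & McCoy, J. (2017). A solution to the single-question crowd wisdom problem. *Nature*, *541*, 532–535.

Shin, J., Ramdas, A., & Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? *Advances in Neural Information Processing Systems*, *32*. arXiv:1905.11397.

Skorokhod, A. V. (1965). *Studies in the theory of random processes*. Reading, MA: Addison-Wesley.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, *12*, 553–583.

Villani, C. (2009). *Optimal transport: Old and new*. Berlin: Springer.

## Supporting Information: Proofs

### S1. Two lemmas

Let $e_s$ be the unit vector indexed by pattern $s$. Define $w(x)=|x_1\cdots x_K|\,e_s$ if $x$ has pattern $s$, and $w(x)=0$ if some coordinate of $x$ is zero. Then $W=E[w(X)]$. Let $\mathcal C$ be the closed convex cone of non-negative combinations of the vectors $e_s+e_{s'}$, where $s$ and $s'$ are neighbors.

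**Lemma 1** *A vector $W\ge0$ satisfies Eq. 5 if and only if some $V\in\mathcal C$ satisfies $W\le V\le\Gamma W$. In particular, Eq. 2 holds if and only if $W\in\mathcal C$.*

**Proof** Each generator of $\mathcal C$ satisfies Eq. 2, so every $V\in\mathcal C$ does. If $W\le V\le\Gamma W$, then $W(A)\le V(A)\le V(N(A))\le\Gamma W(N(A))$.

Conversely, suppose that Eq. 5 holds and that the compact box $[W,\Gamma W]$ does not meet $\mathcal C$. By separation, there is a vector $c$ with $c\cdot V\ge0$ on $\mathcal C$ and $c\cdot V<0$ on the box. Thus $c_s+c_{s'}\ge0$ for neighbors. Maximizing over the box gives $\Gamma c^+\cdot W<c^-\cdot W$, where $c^\pm$ are the positive and negative parts of $c$.

For $r>0$, every neighbor of a pattern in $\{c<-r\}$ lies in $\{c>r\}$. Equation 5 therefore gives $W(\{c<-r\})\le\Gamma W(\{c>r\})$. Integrating over $r$ yields $c^-\cdot W\le\Gamma c^+\cdot W$, a contradiction. ∎

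The next lemma is a discrete form of Tanaka's formula.

**Lemma 2** *Let $x'$ be obtained from $x$ by replacing $x_k$ with $(1-b)x_k+b\varepsilon$, where $0\le b\le1$. Then*

$$w(x')-(1-b)w(x)-b\varepsilon\,d\in\mathcal C.$$

*Here $d$ depends only on $x$ and $k$. It has at most one non-zero entry, whose absolute value is $p=\prod_{j\ne k}|x_j|$.*

**Proof** If $p=0$, take $d=0$. Otherwise, let $s$ be the pattern of $x$, counting $x_k=0$ as positive. Let $s'$ be its neighbor in coordinate $k$. If $x_k\ge0$, then $w(x)=px_ke_s$ and

$$w(x')=p\,x_k'\,e_s+p\,(x_k')^-(e_s+e_{s'}).$$

Take $d=pe_s$. If $x_k<0$, then $w(x)=-px_ke_s$ and

$$w(x')=-p\,x_k'\,e_s+p\,(x_k')^+(e_s+e_{s'}).$$

Take $d=-pe_s$. ∎

### S2. Proofs of Theorem 1(i) and Theorem 2

For $t\ge1$, let $\varepsilon_t$ be the payoff observed in period $t$ minus the quality of the sampled alternative. Reveal the initial error of Alternative $K$ after the other initial errors. Treat it as an observation $\varepsilon_0$ with weight $b_0=1$, applied to a previous error of zero. Iterating Lemma 2 gives

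$$w(X)=\sum_{t=0}^T\omega_t\varepsilon_td_t+v,\qquad v\in\mathcal C,\qquad \omega_t=b_t\prod_{t'>t}(1-b_{t'}).\tag{S1}$$

The numbers $\omega_t$ are non-random and sum to one. The vector $d_t$ is determined before $\varepsilon_t$ is revealed, and $\varepsilon_t$ has conditional mean zero. All terms are integrable by Hölder's inequality. Hence $W=E[v]\in\mathcal C$, and Theorem 1(i) follows from Lemma 1. Because $W$ is continuous in $d_K$, limits of balanced distributions are also balanced.

For Theorem 2, let $c=\mathbf 1_A-\mathbf 1_{N(A)}$. Then $c\cdot v\le0$ on $\mathcal C$. Summing Eq. S1 over individuals $i$ gives

$$n\big(\hat W(A)-\hat W(N(A))\big)\le\Sigma,\qquad\text{where }\Sigma=\sum_{i,t}\omega_{i,t}\,\varepsilon_{i,t}\,(c\cdot d_{i,t}).$$

All errors lie in $[-1,1]$, so $|c\cdot d_{i,t}|\le1$. Reveal the terms in the order in which they occur. Given the past and the current selection, each term has mean zero and lies in an interval of length at most $\omega_{i,t}$.

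Hoeffding's (1963) lemma states that a mean-zero variable $Y$ confined to an interval of length $\ell$ satisfies $E e^{\theta Y}\le e^{\theta^2\ell^2/8}$. Applying it successively, and using $\sum_{i,t}\omega_{i,t}^2\le n$, gives $Ee^{\theta\Sigma}\le e^{n\theta^2/8}$. Markov's inequality with $\theta=4r$ proves the first claim. Taking $A$ to be the even patterns, and then the odd patterns, proves the second. ∎

### S3. Proof of Theorem 1(ii)

*Step 1: Reduction to two-point distributions.* Let $x$ and $y$ have non-zero coordinates and neighboring patterns. Put $u=|\prod_jx_j|$ and $v=|\prod_jy_j|$. We call the distribution

$$\frac{v\,\delta_x+u\,\delta_y}{u+v}$$

*elementary*, where $\delta_x$ is the point mass at $x$. We claim that every balanced $h$ is a limit in $d_K$ of finite mixtures of elementary distributions.

By Lemma 1, $W=\sum f_{ss'}(e_s+e_{s'})$, where the sum is over unordered pairs of neighbors and $f_{ss'}\ge0$. Consider a pair with $f=f_{ss'}>0$. Let $\nu$ be the restriction of $h$ to pattern $s$, multiplied by $f/W_s$. Define $\nu'$ similarly for $s'$. Then $\int u\,\nu(dx)=\int v\,\nu'(dy)=f$, so

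$$\nu+\nu'=\frac1f\iint(v\,\delta_x+u\,\delta_y)\,\nu(dx)\,\nu'(dy).$$

Summing over pairs represents $h$, outside the coordinate hyperplanes, as a mixture of elementary distributions. The rest of $h$ is a mixture of point masses on these hyperplanes.

Draw components independently from the full mixture. By the strong law of large numbers, their averages almost surely converge to $h$ weakly and in the absolute moment of order $K$, hence in $d_K$. Finally, a point mass on a hyperplane is itself a limit of elementary distributions: Replace one zero coordinate by $\pm a$ with equal probabilities, replace any other zeros by $a$, and let $a\downarrow0$. This proves the claim.

A sampling rule can select a component of a finite mixture at random before period 1. It thus suffices to approximate finitely many elementary distributions with common values of $\sigma$, $T$, and $b_t$. Below, these values depend only on three parameters, $\lambda$, $H$, and $\delta$, which can be chosen in that order for all of the distributions at once.

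*Step 2: A construction in continuous time.* Fix an elementary distribution with $x_k>0>y_k$. For $j\ne k$, let $s_j=\pm1$ be the common sign of $x_j$ and $y_j$. Fix one index $i\ne k$. For large $\lambda$, set

$$\tau=\lambda^2,\qquad R=\lambda^3,\qquad L=\lambda^5,\qquad D=2\log\lambda,\qquad S=\log\big(L^{K-1}Re^{-D}\big).$$

Give each alternative a clock that runs only while it is sampled. In the first two of the following stages, its error at clock time $c$ is

$$U_j(c)=\tau e^{-c}B_j(e^{2c}-1),$$

where the $B_j$ are independent standard Brownian motions. Thus the $U_j$ are Ornstein–Uhlenbeck processes started at zero. In the third stage, sampling an alternative for time $c$ multiplies its error by $e^{-c}$, without noise.

**Stage 1, of duration $H$.** Sample each $j\ne k$ in turn until its error reaches $s_jL$. Then sample $k$ for the rest of the stage. Let $\Theta$ be the sum of the $K-1$ hitting times, and let $\mathcal E=\{\Theta<H\}$. If $\mathcal E$ fails, sample $k$ throughout Stages 2 and 3. Otherwise, continue as follows.

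**Stage 2, of duration $D$.** Put $V(r)=e^rU_k(H-\Theta+r)$. Let $\rho$ be the smaller of $D$ and the first time $r\ge0$ at which $V(r)\notin(-Rv,Ru)$. Sample $k$ for time $\rho$, and then sample $i$ for time $D-\rho$. Set the target $Y=x$ if $V(\rho)\ge0$, and $Y=y$ otherwise.

**Stage 3, of duration $S$.** Put $p=|\prod_jY_j|$, and define

$$z_k=Rp\,e^{-\rho},\qquad z_i=Le^{\rho-D},\qquad z_j=L\quad(j\ne i,k).$$

Sample each alternative $j$ for time $c_j=\log(z_j/|Y_j|)$. These times are positive for large $\lambda$, because $z_k\ge\lambda p$ and all other $z_j\ge\lambda^3$. They sum to $S$, because $\prod_jz_j=e^Sp$. The schedule is therefore feasible for every value of $\rho$ and for both targets.

We now compute the final errors conditional on $\mathcal E$. For $j\ne i,k$, we have $X_j=Y_j$ exactly.

By the strong Markov property, error $i$ at the end of Stage 2 is $s_iz_i+\zeta$. Here $\zeta$ is conditionally normal, with mean zero and variance at most $\tau^2$. Thus $X_i-Y_i=|Y_i|\zeta/z_i$, whose $L^K$ norm is $O(1/\lambda)$.

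The remaining error is

$$X_k=|Y_k|\,\frac{V(\rho)}{Rp}.$$

It equals $Y_k$ whenever $V(\rho)/R\in\{u,-v\}$. The variable $\Theta$ is independent of $U_k$. Given $\Theta$, the process $V/R$ is therefore a time-changed Brownian motion. Its starting point is centered normal with variance at most $\lambda^{-2}$, and the variance it accumulates by time $D$ is

$$\tau^2(e^{2D}-1)/R^2=\lambda^2-\lambda^{-2}.$$

As $\lambda\to\infty$, it stops at $u$ with probability tending to $v/(u+v)$, and at $-v$ with probability tending to $u/(u+v)$. Moreover, $|V(\rho)|/R\le\max(u,v,|V(0)|/R)$, which is bounded in $L^{2K}$. All of these estimates are uniform in $H$ and $\Theta$. The distribution of $X$ given $\mathcal E$ thus converges in $d_K$ to the elementary distribution, uniformly in $H$.

Fix $\lambda$, and consider failure of $\mathcal E$. We always have $|X_j|\le\max_{c\le H+D}|U_j(c)|$. Doob's inequality on each unit interval gives $E\|X\|^{2K}\le C_\lambda(H+1)$ for a constant $C_\lambda$. Hitting times of an Ornstein–Uhlenbeck process have finite means, so $H\,P(\Theta\ge H)\to0$. By the Cauchy–Schwarz inequality,

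$$E\big[\|X\|^K\mathbf 1_{\mathcal E^c}\big]\to0\quad\text{as }H\to\infty.$$

Taking $\lambda$ large and then $H$ large therefore gives any desired accuracy. We also choose $H$ so that $P(\Theta=H)=0$, which excludes at most countably many values.

*Step 3: Return to the discrete model.* Fix $\lambda$ and $H$. For $0<\delta<1$, set $\sigma=\tau\sqrt{2/\delta}$. Use the weight $b=1-e^{-\delta}$ for $\lceil H/\delta\rceil$ periods in Stage 1 and $\lceil D/\delta\rceil$ periods in Stage 2. Use the smaller weight $b'=1-e^{-\delta^2}$ for $\lceil S/\delta^2\rceil$ periods in Stage 3.

In the first two stages, follow the same rule as before. Each period counts as time $\delta$, and a level counts as reached when it is reached or passed. Compute the $c_j$ with $\rho$ truncated at $D$. In Stage 3, sample alternative $j$ for $n_j$ periods, where the $n_j$ have the required sum and $|n_j\delta^2-c_j|\le K\delta^2$. This rule uses only past observations.

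We can generate the successive observations of alternative $j$ from one i.i.d. sequence $Z_j^{(1)},Z_j^{(2)},\dots$ without changing the distribution of the process. After $m$ observations with weight $b$, its error is

$$U_j^\delta(m\delta)=b\sigma\sum_{l\le m}e^{-(m-l)\delta}Z_j^{(l)}.$$

Since $b\sigma\sim\tau\sqrt{2\delta}$, Donsker's theorem and summation by parts show that the interpolated processes converge jointly in distribution to the $U_j$. By Skorokhod's representation theorem, we can take the convergence to be almost sure and locally uniform along any sequence $\delta\to0$ (see Billingsley, 1999, for both theorems).

Almost surely, the limiting paths cross each stopping level immediately after first reaching it. Also, $\Theta\ne H$ almost surely. On $\mathcal E$, almost surely $V(0)\notin\{Ru,-Rv\}$ and $V(\rho)\ne0$. It follows that the stopping times, the indicator of $\mathcal E$, the target, the durations $c_j$, and the errors at the end of Stage 2 all converge almost surely.

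Given the first two stages, Stage 3 multiplies error $j$ by $e^{-n_j\delta^2}$ and adds a weighted sum of fresh variables $Z_j^{(l)}$. The squared coefficients sum to at most

$$\frac{\sigma^2b'^2}{1-(1-b')^2}\le\sigma^2b'\le2\tau^2\delta.$$

By the Marcinkiewicz–Zygmund inequality, the $L^{2K}$ norm of such a sum is at most a constant times the square root of the sum of its squared coefficients. The added noise thus vanishes as $\delta\to0$. The same inequality, combined with Doob's, bounds $\max_{c\le H+D+2}|U_j^\delta(c)|$ in $L^{2K}$ uniformly in $\delta$.

The final errors therefore converge in distribution to those of Step 2 and are bounded in $L^{2K}$. Hence their distributions converge in $d_K$. ∎

### S4. Proof of Theorem 3

Let $\Pi_t=\prod_{1\le t'\le t}(1-b_{t'})$, with $\Pi_0=1$. Equation S1 holds path by path for random weights. Dividing it by $\Pi$ gives

$$\frac{w(X)}{\Pi}-\sum_{t=0}^T\frac{b_t}{\Pi_t}\,\varepsilon_td_t\in\mathcal C.$$

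The coefficient $b_t/\Pi_t$ is at most $1/p$ and is determined before $\varepsilon_t$. Thus $E[w(X)/\Pi]\in\mathcal C$, which proves the statement about weighted learners. The vector $V=\Gamma p\,E[w(X)/\Pi]$ satisfies $W\le V\le\Gamma W$. Lemma 1 gives Eq. 5, which is preserved under limits in $d_K$.

For the converse, Theorem 1 covers $\Gamma=1$, so let $\Gamma>1$. Suppose that $h$ satisfies Eq. 5, and take $V$ from Lemma 1. Define $\kappa(x)=V_s/W_s\in[1,\Gamma]$ if $x$ has a pattern $s$ with $W_s>0$. Put $\kappa(x)=1$ otherwise. Multiplying the first coordinate by $\kappa$ turns $h$ into a distribution $h'$ with masses $V$. This distribution is balanced.

By Theorem 1, we can generate errors $X'$ that admit a coupling with $Y'\sim h'$ at $L^K$ distance at most $\eta$. The sampling rule can draw $Y'$ from its conditional distribution given $X'$. Now add $m$ periods. In $\lfloor m\log\kappa(Y')/\log\Gamma\rfloor$ of them, sample Alternative 1 with weight $1-\Gamma^{-1/m}$. Skip the others. Retention then varies by a factor of at most $\Gamma$.

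As $m\to\infty$, the added noise vanishes as in Step 3, and the first error is divided by $\kappa(Y')$. The same division turns $Y'$ into a variable with distribution $h$, and it does not increase the distance between the two vectors. Since $\eta$ is arbitrary, $h$ lies in the closure. ∎

### S5. Proof of Proposition 1

Write $q=2^K-2$ for the number of moments per group.

**Lemma 3** *Every vector in $\mathbb R^q$ is the moment vector $(M_J)$ of some balanced distribution.*

**Proof** Finitely supported distributions on the union of the coordinate hyperplanes are balanced. Their moment vectors form a convex set. If this set were not $\mathbb R^q$, it would lie in a half-space. Some non-zero polynomial $\sum_Ja_J\prod_{k\in J}x_k$ would then be bounded below on every coordinate hyperplane. A polynomial that is affine in each variable and bounded below is constant. Thus $a_J=0$ whenever $J$ omits some index. Every $J$ does, a contradiction. ∎

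Parts (i) and (iii) use a dimension count of the kind used by Sontag (2002). Suppose that a candidate differs by $y$ from the mean payoff vector of group $g$. By Eq. 3, the equation for that group is

$$\prod_k(-y_k)+\sum_JM_{g,J}\prod_{k\notin J}(-y_k)=0.\tag{S2}$$

If $y_j\ne0$, this equation expresses the moment that omits only $j$ as a smooth function of $y$ and the other moments.

Consider a linear family of candidates with $r$ parameters, and a set of $G'>r$ groups. The moments for which some candidate solves all $G'$ equations, with $y\ne0$ in each of these groups, lie in finitely many smooth images of open subsets of $\mathbb R^{r+G'(q-1)}$. Since $r+G'(q-1)<G'q$, they form a set of measure zero.

Part (i) is the case $r=K$. In part (iii), the difference in group $g$ is $y^g=m-\mu+(c-\gamma)\pi^g$. For candidates with all $y^g\ne0$, apply the argument with $r=K+1$. If an incorrect candidate has $y^g=0$ for some $g$, then $c\ne\gamma$, and $y^{g'}=(c-\gamma)(\pi^{g'}-\pi^g)\ne0$ for every other group $g'$. Apply the argument with $r=1$ and $G'=G-1$.

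For part (ii), translate so that $\mu=0$. For $y$ with non-zero coordinates, consider the $2^K$ vertices of the box $\prod_k\{0,y_k\}$. Call the vertices other than $0$ and $y$ *mixed*. Each mixed vertex shares a coordinate with $0$ and another with $y$. If $X$ is supported on mixed vertices, both $X$ and $X-y$ are therefore balanced.

By multilinear interpolation, the moments $M_J$, together with total mass one and $E\prod_kX_k=0$, determine a unique signed measure on the vertices. This measure depends continuously on the moments and on $y$. It vanishes at $y$, and it vanishes at $0$ exactly when Eq. S2 holds.

Start with $y=(1,\dots,1)$. For each $g=1,\dots,K$, choose a distribution $p_g$ whose support is the set of mixed vertices and which puts nearly all of its probability on the $g$th unit vector. The derivative $\partial F_g/\partial m_j$ at $y$ equals $(-1)^K$ times the probability that $p_g$ gives to the $j$th unit vector. The matrix of these derivatives is invertible.

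By the implicit function theorem, all nearby moment values admit a common root $y$ near $(1,\dots,1)$. The corresponding signed measures vanish at $0$ and $y$ and remain positive on the mixed vertices, so they are probability distributions. By Corollary 1, both $0$ and $y$ are compatible with them. Uniqueness thus fails for data whose moments fill a non-empty open set. ∎

### S6. Proof of Proposition 2

For part (i), put $x=(\mu_1-\bar q_1^A)/\Delta_1$ and $y=(\mu_2-\bar q_2^B)/\Delta_2$. Both are non-negative. By Eq. 4, both covariances are non-positive, and

$$x(1+y)=\alpha,\qquad y(1+x)=\beta.\tag{S3}$$

Hence $x-y=\alpha-\beta$, and

$$(1+x+y)^2=1+2(\alpha+\beta)+(\alpha-\beta)^2.$$

It follows that $1+x+y=\Lambda$, which gives Eq. 6.

For part (ii), note that $\Lambda^2=(1+\beta-\alpha)^2+4\alpha=(1+\alpha-\beta)^2+4\beta$. The formulas therefore give a smooth, non-negative solution $(x,y)$ of Eq. S3 for all $\alpha,\beta\ge0$. Its Jacobian with respect to $(\alpha,\beta)$ is

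$$\frac1{1+x+y}\begin{pmatrix}1+x&-x\\-y&1+y\end{pmatrix}.$$

The absolute values in each row sum to at most 2.

Apply Theorem 2 to each group, treating the other group's history as part of the past. Outside an event of probability at most $4e^{-2nr^2}$, Eq. 4 holds to within $r$ for the realized distribution of each group. Define $x$ and $y$ from the true qualities and the realized means. Then $x(1+y)$ and $y(1+x)$ are non-negative and lie within $r/(\Delta_1\Delta_2)$ of $-C_A/(\Delta_1\Delta_2)$ and $-C_B/(\Delta_1\Delta_2)$, respectively. They are therefore also within that distance of $\alpha$ and $\beta$.

By the bound on the Jacobian, the computed values of $x$ and $y$ each err by at most $2r/(\Delta_1\Delta_2)$. Multiplying by $\Delta_1$ and $\Delta_2$, respectively, gives the result. ∎
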